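\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newproof{proofmain}{Proof of Theorem \ref{thm:main}}

\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Factor-Tree Theorem through Greedy Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tensor networks that arise in weighted model counting often contain tensors too large to store. The Factor-Tree theorem of Dudek, Due\~nas-Osorio, and Vardi addresses this. Suppose a network of tree-factorable tensors has at most three free indices, and its structure graph has a tree decomposition of width $w \geq 1$. Then its tensors can be split into factors of rank at most 3 and contracted with max rank at most $\lceil 4(w+1)/3 \rceil$.

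We prove this theorem by a direct induction, without carving decompositions or auxiliary graphs. The proof rests on a greedy rule: while the contraction of two tensors would be too large, absorb a factor that connects them into the smaller one. The same argument gives the bound $\lceil 4\beta/3 \rceil$ from a branch decomposition of width $\beta \geq 2$. The factoring preserves the bond dimension provided that no free index has a domain larger than it. We show that this proviso, absent from the original statement, cannot be dropped.
\end{abstract}
\begin{keyword}
Tensor Network Contraction \sep Tree Decomposition \sep Branch Decomposition \sep Weighted Model Counting
\end{keyword}
\end{frontmatter}

\section{Introduction}
Counting the solutions of a Boolean formula can be phrased as contracting a tensor network \cite{BMT15}. The network is contracted two tensors at a time, and the memory needed is governed by the \emph{max rank}, the largest number of indices on any tensor met along the way. A variable that occurs in many clauses gives a tensor with many indices, which no choice of contraction order can avoid.

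The \textbf{Factor-Tree} method of Dudek, Due\~nas-Osorio, and Vardi \cite{DDV19} therefore first splits each tensor into a tree of small factors, guided by a tree decomposition. Its guarantee is their main theorem \cite[Theorem 6]{DDV19}. For networks of tree-factorable tensors with at most three free indices, a decomposition of width $w \geq 1$ yields max rank at most $\lceil 4(w+1)/3 \rceil$. Their proof passes through two auxiliary graphs, a carving decomposition, and a correspondence between carving decompositions and contraction trees. Dudek and Vardi \cite{DV20} later extended that proof to branch decompositions. We know of no other proof.

The contribution of this work is a shorter argument. We keep the factoring of \cite{DDV19} and replace the analysis. Consider the three ranks in one contraction: those of the two operands and that of the result. Absorbing a connecting factor of rank at most 3 into an operand raises the rank of that operand by at most one, and lowers the rank of the result by at least one. So the sum of the three ranks never grows. At a node of the decomposition this sum starts at no more than $4(w+1)$. Hence, whenever the result is above $\lceil 4(w+1)/3 \rceil$, one of the operands is below it and has room for another factor.

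Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ft} states and proves the theorem, relying on no earlier result, and then adapts the proof to branch decompositions. Section~\ref{sec:conclusion} concludes, and \ref{app:bond} contains an example concerning bond dimension.

\section{Preliminaries: Graphs and Tensor Networks}
\label{sec:prelim}
We use the terminology of \cite{DDV19}. Graphs may have parallel edges. Trees have \emph{nodes} and \emph{arcs}, and a \emph{leaf} is a node of degree one.

\begin{definition}[Tree Decomposition]
A \emph{tree decomposition} of a graph $G$ is a tree $T$ with all degrees 1 or 3, in which each node $n$ is labeled by a set $\chi(n)$ of vertices of $G$. The nodes whose labels contain a given vertex must form a nonempty subtree, and the two endpoints of each edge must lie together in some label. The \emph{width} is $\max_n |\chi(n)| - 1$.
\end{definition}

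Each \emph{index} has a finite domain. A \emph{tensor} $A$ assigns a complex number to each assignment of a finite set $\I(A)$ of indices, and its \emph{rank} is $|\I(A)|$. A \emph{tensor network} $N$ is a finite set of tensors in which each index occurs at most twice. An index is \emph{free} if it occurs once and is a \emph{bond} if it occurs twice. We write $\F(N)$ for the set of free indices. The \emph{bond dimension} is the largest domain size of a bond. The \emph{contraction} of $N$ is the tensor on $\F(N)$ obtained by multiplying all tensors of $N$ and summing over all bonds. We call its rank $r(N) = |\F(N)|$ the \emph{rank} of $N$.

The \emph{structure graph} of $N$ has one vertex for each tensor, an extra vertex $z$, and one edge for each index. A bond joins the two tensors that carry it, and a free index joins its tensor to $z$.

\begin{definition}[Contraction Tree]
A \emph{contraction tree} for $N$ is a rooted binary tree with the tensors of $N$ as leaves. Its \emph{max rank} is the largest value of $r(S)$, where $S$ is the set of tensors at or below a node. We call a network \emph{$k$-contractible} if it is empty or has a contraction tree of max rank at most $k$.
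\end{definition}

Two immediate facts about subsets of a network are used throughout. First, if $X$ and $Y$ are disjoint and $k$-contractible and $r(X \cup Y) \leq k$, then $X \cup Y$ is $k$-contractible, since the two trees can be joined under a new root. Second, if a tensor $B \notin S$ shares exactly $s$ indices with $S$, then
\begin{equation}
\label{eq:add}
r(S \cup \{B\}) = r(S) + |\I(B)| - 2s.
\end{equation}

\begin{definition}[Tree Factorable]
\label{def:factorable}
A tensor $A$ is \emph{tree factorable} if, for each tree $D$ with leaf set $\I(A)$, it is the contraction of a network $N_A$ of the following form. There is one tensor, or \emph{factor}, for each node of $D$. There is one bond for each arc of $D$, carried by the factors at its two ends. Each index $i$ of $A$ is carried by the factor at the leaf $i$. Finally, no bond of $N_A$ has a larger domain than the largest index of $A$. Tensors of rank 0 or 1 count as tree factorable.
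\end{definition}

\section{The Factor-Tree Theorem}
\label{sec:ft}
We now state the theorem.

\begin{theorem}[{\cite[Theorem 6]{DDV19}}]
\label{thm:main}
Let $N$ be a network of tree-factorable tensors with $|\F(N)| \leq 3$, and suppose its structure graph $G$ has a tree decomposition of width $w \geq 1$. Then each $A \in N$ is the contraction of a network $N_A$ of tensors of rank at most 3, and the disjoint union $M = \bigcup_{A \in N} N_A$ is a network such that:
\begin{enumerate}
\item[(a)] $M$ and $N$ have the same contraction.
\item[(b)] $M$ has a contraction tree of max rank at most $\lceil 4(w+1)/3 \rceil$.
\item[(c)] Every bond of $N$ is a bond of $M$, and no bond of $M$ has a larger domain than the largest index of $N$. In particular, $M$ has the same bond dimension as $N$ if no free index of $N$ has a domain larger than that bond dimension.
\end{enumerate}
\end{theorem}

In \cite{DDV19} the equality of bond dimensions is stated without the proviso on free indices. The proviso holds for the networks of model counting, which have no free indices, and whenever all indices have the same domain size. Without it the equality can fail for every factoring (see \ref{app:bond}), so (c) corrects that clause.

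\subsection{Contracting Two Networks across Bridges}
The proof needs one lemma. Given disjoint networks $X$ and $Y$, call a further tensor a \emph{bridge} if it has rank at most 3 and shares an index with each of them. By Equation~\ref{eq:add}, adding a bridge to $X$ or to $Y$ raises the rank by at most one. Adding it to a set that contains $X \cup Y$ lowers the rank by at least one.

\begin{lemma}
\label{lem:bridge}
Let $k \geq 3$. Let $W$ be a network with $r(W) \leq k$, partitioned into $k$-contractible sets $X$ and $Y$ and a set $P$ of bridges between them. If
$$r(X) + r(Y) + r(X \cup Y) \leq 3k,$$
then $W$ is $k$-contractible.
\end{lemma}
\begin{proof}
We use induction on $|P|$. If $r(X \cup Y) \leq k$, contract $X$ with $Y$ and then add the bridges one at a time. Each of them lowers the rank, so $W$ is $k$-contractible.

Otherwise $r(X \cup Y) > k$. Then $P$ is nonempty, because $r(W) \leq k$. Also $r(X) + r(Y) < 2k$, so by symmetry we may assume $r(X) < k$. Move one bridge from $P$ into $X$. This raises $r(X)$ by at most one, so $X$ remains $k$-contractible. It lowers $r(X \cup Y)$ by at least one, so the displayed inequality still holds. The induction hypothesis now applies. \hfill$\square$
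\end{proof}

For example, let $X$ and $Y$ each have rank $3m$, with every free index leading to one of $3m$ bridges of rank 3. The three ranks start at $(3m, 3m, 6m)$. After $m$ bridges have moved to each side they are $(4m, 4m, 4m)$. This is the origin of the constant $4/3$.

\subsection{Finding Contraction Trees from Tree Decompositions}
We apply the lemma once at each internal node of the decomposition.

\begin{proofmain}
Let $k = \lceil 4(w+1)/3 \rceil$, so that $k \geq w+2 \geq 3$. Tensors of rank 0 can be left unchanged and multiplied in last, so we assume that there are none.

\textbf{Part 1: Placing the factors.}
For each index $i$ of $N$, choose a node $n$ whose label contains both endpoints of the edge $i$. Subdivide an arc at $n$, attach a new leaf named $i$ to the subdividing node, and label both new nodes by $\chi(n)$. The result is again a tree decomposition $(T,\chi)$ of width $w$. For each vertex $v$ of $G$, let $T_v$ be the smallest subtree containing the leaves named by the edges at $v$. These leaves all have $v$ in their labels, and therefore so does every node of $T_v$.

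Factor each $A \in N$ along $T_A$ by Definition~\ref{def:factorable}, using fresh bonds. If $A$ has rank 1, then $T_A$ is a single node and $A$ is its own factor. Every factor is thus \emph{placed} at a node of $T$, every new bond lies on an arc of $T$, and each index $i$ of $N$ occurs only at the leaf $i$. Factors have rank at most 2 at the leaves of $T$ and at most 3 elsewhere. Summing over the new bonds recovers $N$, which gives (a), and Definition~\ref{def:factorable} gives (c).

\textbf{Part 2: Counting indices.}
Root $T$ at a leaf $\rho$ that is an index of $N$, choosing a free index if there is one. For each node $t \neq \rho$, let $M_t$ be the set of factors placed at or below $t$. The free indices of $M_t$ are the bonds on the arc above $t$, together with the free indices of $N$ at or below $t$.

Let $t$ be a node with two children $t_1$ and $t_2$. Suppose that $b$ factors are placed at $t$ and that $f$ free indices of $N$ lie below $t$. These factors come from distinct members of $\chi(t)$, so $b \leq w+1$. The choice of $\rho$ gives $f \leq 2$. If $f > 0$, then $t$ lies on $T_z$, so $z \in \chi(t)$ and $b \leq w$. Each of the three arcs at $t$ carries at most $b$ bonds. Hence
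\begin{equation}
\label{eq:count}
r(M_t) \leq b + f \leq k
\qquad\text{and}\qquad
r(M_{t_1}) + r(M_{t_2}) \leq 2b + f \leq 2(w+1).
\end{equation}

\textbf{Part 3: Contracting from the leaves up.}
We show by induction that every $M_t$ is $k$-contractible. The factors placed at a leaf form a $k$-contractible set: there are at most two, each has rank at most 2, and if there are two then they share an index.

Now let $t$ have children $t_1$ and $t_2$, and set $X = M_{t_1}$ and $Y = M_{t_2}$. Each factor at $t$ has bonds on at least two of the three arcs at $t$. So it is either a bridge between $X$ and $Y$, or it has rank 2 and shares one index with exactly one of them. Add each factor of the second kind to the set it meets. By Equation~\ref{eq:add} this leaves $r(X)$ and $r(Y)$ unchanged, so both sets remain $k$-contractible. By Equation~\ref{eq:count}, $r(M_t) \leq k$ and
$$r(X) + r(Y) + r(X \cup Y) \leq 2\big(r(X) + r(Y)\big) \leq 4(w+1) \leq 3k.$$
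Lemma~\ref{lem:bridge} shows that $M_t$ is $k$-contractible.

Finally, $M$ consists of $M_c$, where $c$ is the child of $\rho$, and the factors at the leaf $\rho$. Both sets are $k$-contractible and $r(M) = |\F(N)| \leq 3 \leq k$. This gives (b). \hfill$\square$
\end{proofmain}

Part 1 is the factoring of \cite{DDV19}. Splitting vertices along a tree decomposition goes back to Markov and Shi \cite{MS11} and to Samer and Szeider \cite{SS10}, and giving each edge its own leaf is the usual passage from tree decompositions to branch decompositions \cite{RS91}. The sum in Lemma~\ref{lem:bridge} is twice the number of indices involved in a contraction. That number is the vertex congestion of Bienstock \cite{Bienstock90}, which O'Gorman \cite{OGorman19} used to measure contraction cost.

The idea of sharing the factors at a node among three sides also comes from \cite{DDV19}. There, and in \cite{DV20}, the factors are divided in advance into three equal groups. The groups are hung on the arcs of the decomposition to form a carving decomposition of an auxiliary graph, whose width is checked on three kinds of arcs. A second auxiliary graph then accounts for the free indices and transfers the bound to $M$. Here Lemma~\ref{lem:bridge} takes the place of the groups, the carving decomposition and the case analysis, and the choice of root takes care of the free indices.

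\subsection{Finding Contraction Trees from Branch Decompositions}
The same induction gives the later bound of Dudek and Vardi. Nothing in this subsection is needed for Theorem~\ref{thm:main}. A \emph{branch decomposition} of $G$ is a tree $T$ with all degrees 1 or 3 whose leaves are the edges of $G$. With $T_v$ defined as above, its \emph{width} is the largest number of subtrees $T_v$ that contain a common arc.

\begin{theorem}[{\cite[Theorem 4.1]{DV20}}]
\label{thm:branch}
Let $N$ be a network of tree-factorable tensors with $|\F(N)| \leq 3$, and suppose its structure graph has a branch decomposition $T$ of width $\beta \geq 2$.\footnote{The statement in \cite{DV20} also admits width 1. The bound would then be 2, which leaves no room for factors of rank 3, and we do not treat that case.} Then the conclusions of Theorem~\ref{thm:main} hold with $\lceil 4\beta/3 \rceil$ as the bound in (b).
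\end{theorem}
\begin{proof}
Let $k = \lceil 4\beta/3 \rceil \geq \beta + 1 \geq 3$. Factor along the subtrees $T_A$ and root $T$ as before. Only the count changes. If a free index of $N$ lies at or below $t \neq \rho$, then $T_z$ contains the arc above $t$. Hence $r(M_t) \leq \beta$ unless two free indices lie below $t$, in which case $r(M_t) \leq \beta + 1 \leq k$.

Part 3 therefore applies with $r(X) + r(Y) \leq 2\beta$, except in one case: up to symmetry, two free indices lie below $t_1$, $r(X) = \beta+1$, and $r(Y) = \beta$. In that case the arc above $t_2$ carries $\beta$ bonds and the arc above $t$ carries at most $\beta - 1$, so some factor at $t$ is a bridge of rank 2. Add it to $X$. This leaves $r(X)$ unchanged and makes $X$ and $Y$ share an index. The sum in Lemma~\ref{lem:bridge} is then at most $2(2\beta+1) - 2 = 4\beta \leq 3k$, as required. \hfill$\square$
\end{proof}

\section{Conclusions and Future Work}
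\label{sec:conclusion}
The Factor-Tree theorem follows from a count of the indices at each node of the decomposition and a greedy rule for the factors placed there. The rule responds to the ranks that actually occur, where the earlier construction fixes three equal groups. We have not tested whether this gives smaller max rank on counting benchmarks, and that would be a natural experiment.

\appendix
\section{Bond Dimension and Large Free Indices}
\label{app:bond}
We show that the proviso in Theorem~\ref{thm:main}(c) cannot be removed. Let $j_1, j_2, j_3$ have domain $\{0,1\}$ and let $i$ have domain $\{0,1\}^3$. Let $A$ be the tensor that equals 1 when $i = (j_1,j_2,j_3)$ and 0 otherwise.

This tensor is tree factorable. Given a tree with these four leaves, give every arc a bond with domain $\{0,1\}^3$. Let the factor at the leaf $j_s$ test that $j_s$ is bit $s$ of its bond, and let every other factor test that all of its indices are equal.

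Let $N$ consist of $A$ and one vector on each $j_s$. Then $N$ has one free index, its bond dimension is 2, and its structure graph is a star, which has a tree decomposition of width 1. Suppose that $A$ were the contraction of a network of bond dimension at most 2 whose tensors have rank at most 3. The tensor carrying $i$ would have at most two other indices, each with at most two values. Viewed as a matrix with rows $i$ and columns $(j_1,j_2,j_3)$, $A$ would then have matrix rank at most 4. But this matrix is the $8 \times 8$ identity. So no factoring of $N$ into tensors of rank at most 3 preserves its bond dimension.

\end{document}
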